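# Minimax-Optimal Model-based Planning for Parameterized Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of planning a trajectory with a learned model in a contracting Lipschitz Parameterized Action Markov Decision Process (PAMDP). The guarantee of Zhang et al. (2024) depends on how far the planned actions are from the optimal ones. We replace this dependence by an explicit function of the number $n$ of model calls. For horizon $H$, parameter dimension $d$ and contraction factor $\rho$, the undiscounted minimax regret over long horizons has the order of the accumulated model error plus
$$H\sqrt{\ln n}\,\exp\Big(-\sqrt{\tfrac2d\ln\tfrac1\rho\,\ln n}\Big).$$
We also find the exact order for every discount factor. The bounds do not depend on the dimension of the state space. Finally, we show that competing with feedback policies is much harder: for a fixed action space, the best planning regret is $H(\ln n)^{-1+o(1)}$.

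## 1 Introduction

Model-based reinforcement learning chooses actions by simulating their consequences. In many applications an action has a discrete type and a continuous parameter, as when a robot selects both a skill and its target. PAMDPs (Masson et al., 2016) describe such problems.

Zhang et al. (2024) introduced DLPA, which learns a model of a PAMDP and plans by sampling trajectories from it. For Lipschitz PAMDPs with contracting dynamics, their Theorem 5.2 bounds the regret of the planned trajectory by
$$\mathcal O\Big((L_R^K+L_R^SL_T^K)m+H\big(\epsilon_R+L_R^S\epsilon_T+(L_R^Z+L_R^SL_T^Z)(\tfrac mH\Delta_{k,\hat k}+\Delta_{\omega,\hat\omega})\big)\Big).\tag{1}$$
Here $\epsilon_T,\epsilon_R$ are the model errors, $m$ counts the discrete actions that differ from the optimal ones, and the $\Delta$'s are distances between parameter distributions. Thus (1) is informative once the planner has nearly found the optimal actions. It does not say how much planning this takes. In fact, no finite budget makes $m$ small in the worst case (Lemma 5.5).

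We give a guarantee in terms of the planning budget. Our contributions are:

1. We propose a planner whose regret bound contains neither $m$ nor the $\Delta$'s. It also certifies the regret of any other plan, including DLPA's.
2. We prove a lower bound that matches up to constant factors for every discount factor.
3. We bound the regret against the optimal feedback policy from both sides. These bounds match up to constants when there are many discrete actions, and up to a factor $(\ln n)^{o(1)}$ when their number is fixed.

## 2 Background

### 2.1 Parameterized Action Markov Decision Processes

States lie in a complete separable metric space $(S,d_S)$. An action is a pair $a=(k,z)$ with $k\in[K]=\{1,\dots,K\}$ and $z\in Z=[0,1]^d$, where $d\ge1$ and $Z$ carries the sup norm. The transition kernel is $T$, the reward function is $R$, and the discount factor is $\gamma\in(0,1]$. The learned model is $(\hat T,\hat R)$. We assume throughout that $S$ has diameter at most $1$ and that $R,\hat R$ take values in $[0,1]$. We write $W$ for the 1-Wasserstein distance.

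### 2.2 Model Predictive Control (MPC)

At a state $s_1$, MPC searches for a *plan* $\mathbf a=(a_1,\dots,a_H)$. Define
$$J(\mathbf a)=\mathbb E\sum_{t=1}^H\gamma^{t-1}R(s_t,a_t),\qquad J^*=\sup_{\mathbf a}J(\mathbf a),\qquad \mathrm{Reg}(\mathbf a)=J^*-J(\mathbf a).$$
Let $\hat J$ be the return in the learned model, and let $H_\gamma=\sum_{t\le H}\gamma^{t-1}$. Drawing parameters from distributions, as DLPA does, averages the returns of plans and so cannot exceed $J^*$.

A *model call* at any pair $(s,a)$ returns $\hat R(s,a)$ and an independent sample from $\hat T(\cdot|s,a)$. A *planner with budget $n$* makes at most $n$ calls and outputs a plan. It may be adaptive and randomized, and it knows $S$, $d_S$, $s_1$ and all constants.

## 3 Related Work

Lipschitz analysis of learned models was developed by Asadi et al. (2018) and extended to PAMDPs by Zhang et al. (2024). Our model-error term comes from their recursion. Wang et al. (2025) use (1) to justify new training objectives. Our new results concern the error due to planning.

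The closest rates come from optimistic planning. Bubeck and Munos (2010) give nearly matching bounds for discounted open-loop planning with finitely many actions. Like them, we estimate each step's reward separately. Buşoniu et al. (2018) treat continuous actions, and Lal et al. (2023) treat hybrid actions. Their instance-dependent bounds have the form $\exp(-c\sqrt{\ln n})$ on hard instances, and require deterministic dynamics and $\gamma<1$. We know of no matching lower bound for them. For contracting systems we find the optimal $c$ and the exact prefactor, and we allow stochastic dynamics and $\gamma=1$. Low-dimensional state spaces can instead be discretized (Chow and Tsitsiklis, 1991).

Recent finite-sample analyses of path integral control assume a unique optimizer (Lei et al., 2026; Fiedler and Borghi, 2026). Beaudin et al. (2026) show that a class of sampling planners needs exponentially many samples in $H$, and reduce this cost using an approximate value function. We use contraction instead of either assumption, and our lower bounds cover all planners.

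Several of our tools are borrowed. Grids that coarsen with age appear in entropy estimates for fading-memory systems (Pan et al., 2024). We maximize by the recursion of Viterbi (1967), and our feedback controller uses sparse sampling (Kearns et al., 2002). Our feedback lower bound builds on combination locks with uninformative observations (Krishnamurthy et al., 2016; 2025). The new difficulty is that a contracting system must forget whether the lock is still open. That proof also uses random names to force local exploration, as in Childs et al. (2003), and measures distinguishing power per expected query, in the spirit of Ben-David and Blais (2020).

## 4 Windowed Planning with Parameterized Actions

### 4.1 Reward Tables with Parameterized Actions

If the dynamics contract by a factor $\rho$, an action taken $j$ steps ago affects the expected reward with weight about $\rho^j$. We therefore tabulate rewards by recent actions, and store older parameters with fewer bits.

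**Resolution.** Put $\lambda=\ln(1/\rho)$. For a size parameter $x\ge d\lambda/2$, define
$$\ell=\Big\lfloor\sqrt{\tfrac{2x}{d\lambda}}\Big\rfloor,\qquad \delta_u=\exp\Big(-\frac{\lambda u}2-\frac{x}{du}\Big),\qquad b_{u,j}=\Big\lceil\log_2\frac{\rho^j}{\delta_u}\Big\rceil\quad(0\le j<u\le\ell).\tag{2}$$
For $u\le\ell$ we have $x/(du)\ge\lambda u/2$. Hence $\delta_u\le\rho^u$, and $\delta_u$ is increasing in $u$.

**Codes.** Let $u=\min(t,\ell)$. The *code* $c_t(\mathbf a)$ records, for each $0\le j<u$, the type $k_{t-j}$ and the dyadic cube of side $2^{-b_{u,j}}$ that contains $z_{t-j}$. The *representative* of a code is the sequence of $u$ actions with these types and with parameters at the centers of these cubes.

**Table.** For every code $c$ of every length $u\le\ell$, we simulate its representative $N$ times from $s_1$. We store the average reward at step $u$ as $\bar r(c)$.

### 4.2 Planning with the Tables

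The planner outputs a maximizer $\hat{\mathbf a}$ of
$$F(\mathbf a)=\sum_{t=1}^H\gamma^{t-1}\bar r(c_t(\mathbf a)).$$
Since $\delta_u$ is increasing, the number of bits kept for an action never grows as time passes. Thus $c_{t+1}=(v,\sigma_t(c_t))$, where $v$ encodes the new action and $\sigma_t$ discards bits. The best score of a prefix ending in a given code satisfies $V_1=\bar r$ and
$$V_{t+1}(v,c)=\gamma^t\,\bar r(v,c)+\max_{c':\,\sigma_t(c')=c}V_t(c').\tag{3}$$
Each step takes a number of table operations linear in the table size. Appendix A specifies $x$ and $N$.

## 5 Analysis

We now state the guarantees. Their proofs are in Appendix B.

**Definition 5.1.** Fix positive constants $L_T^K,L_T^Z,L_R^S,L_R^K,L_R^Z$ and $L_T^S=\rho\in(0,1)$. A PAMDP is *Lipschitz* if
$$\begin{aligned}W(T(\cdot|s,k,z),T(\cdot|s',k,z))&\le\rho\,d_S(s,s'),\\ W(T(\cdot|s,k,z),T(\cdot|s,k',z))&\le L_T^K\,\mathbf 1(k\ne k'),\\ W(T(\cdot|s,k,z),T(\cdot|s,k,z'))&\le L_T^Z\|z-z'\|,\end{aligned}$$
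and $R$ satisfies the three analogous inequalities with $L_R^S,L_R^K,L_R^Z$. A PAMDP and a learned model form an *admissible pair* if $W(T,\hat T)\le\epsilon_T$ and $|R-\hat R|\le\epsilon_R$ at every $(s,a)$, and each of the six inequalities holds for at least one of the two.

Admissibility corresponds to taking the smaller of each true and learned constant, as is done in (1). Define the accumulated model error
$$\mathcal E=\sum_{t=1}^H\gamma^{t-1}e_t,\qquad e_t=\epsilon_R+L_R^S\epsilon_T\frac{1-\rho^{t-1}}{1-\rho}.$$
With $\Lambda=\ln\frac1{\gamma^2\rho}$, define the planning rate
$$\Psi=\exp\Big(-\sqrt{\tfrac{2\Lambda}d\ln n}\Big)\times\begin{cases}H(\ln n)^{1/2},&\gamma=1,\\(\ln n)^{3/4},&\gamma<1.\end{cases}$$
The positive constants $c,C,n_0$, and those implicit in $\asymp$, depend only on $K,d,\gamma$ and the six Lipschitz constants.

**Theorem 5.2.** *Let $n\ge n_0$ and $H\ge1$. For every admissible pair, Algorithm 1 uses at most $n$ model calls and $\mathcal O(nH)$ table operations. With probability at least $1-1/n$,*
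$$\sup_{\mathbf a}|J(\mathbf a)-F(\mathbf a)|\le\mathcal E+C\Psi,\qquad\text{and hence}\qquad\mathrm{Reg}(\hat{\mathbf a})\le2\mathcal E+2C\Psi .$$

One table serves every time step, so the budget for a given accuracy per step does not grow with $H$. The table also evaluates plans found by other means. On the same event, the computable gap $\max F-F(\mathbf a)$ is within $2\mathcal E+2C\Psi$ of $\mathrm{Reg}(\mathbf a)$ for every plan $\mathbf a$.

Zhang et al. compare $J^*$ with the return predicted by the model, through a sum of stepwise absolute differences. That sum can be large even for an optimal plan if there are several, so we compare returns directly. Since $|J-\hat J|\le\mathcal E$ by Lemma B.1, Theorem 5.2 also gives $|J^*-\hat J(\hat{\mathbf a})|\le3\mathcal E+2C\Psi$.

Neither term of the regret bound can be improved.

**Theorem 5.3.**

*(a) Let $n\ge n_0$ and $H\ge C\sqrt{\ln n}$. Every planner with budget $n$ has expected regret at least $c\Psi$ on some deterministic Lipschitz PAMDP with an exact model.*

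*(b) Let $\eta>0$ and let $\epsilon_T,\epsilon_R$ be sufficiently small. Every planner has expected regret at least $(2-\eta)\mathcal E$ on some admissible pair.*

*In this range of parameters, the minimax expected regret is therefore $\asymp\mathcal E+\Psi$.*

In a deterministic PAMDP, $J^*$ is also the return of the best policy. In a stochastic one, a policy can gain by reacting to the states it sees. A *controller with budget $n$* observes states and rewards, makes up to $n$ model calls before **each** action, and has unlimited memory. Its *feedback regret* is the optimal policy's expected $H$-step return minus its own.

**Theorem 5.4.** *Let $\gamma=1$ and $n\ge n_0$. Here the constants do not depend on $K$.*

*(a) There is a controller with budget $n$ whose feedback regret, on every admissible pair with a Lipschitz learned model, is at most*
$$2H\Big(\epsilon_R+\frac{L_R^S\epsilon_T}{1-\rho}\Big)+CH\,\frac{\ln K+\ln\ln n}{\ln n}.$$

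*(b) Let $H\ge(\ln n)^2$. Every controller with budget $n$ has feedback regret at least*
$$\frac{H}{\ln n}\,e^{-C\sqrt{\ln\ln n}}$$
*on some finite-state Lipschitz PAMDP with an exact model. If $(\ln n)^3\le K\le n$, the lower bound improves to $cH\ln K/\ln n$, which matches the planning term in (a).*

Consider a fixed action space, an exact model and a long undiscounted horizon. Regret $\eta$ per step against the best plan costs $\exp\big((1+o(1))\frac d{2\lambda}\ln^2\frac1\eta\big)$ calls. Against the best policy it costs $\exp(\eta^{-1+o(1)})$ calls.

The last lemma explains why a bound in terms of $m$ cannot give these rates.

**Lemma 5.5.** *Let $K\ge2$. For every budget and every planner, there is a Lipschitz PAMDP with an exact model and a unique optimal plan on which $\mathbb E\,m\ge H/4$.*

## 6 Conclusion

We have replaced the uncontrolled terms in the DLPA bound by the exact minimax order of the planning error, and shown that feedback is much more expensive. These are worst-case results over arbitrary state spaces. We do not claim that DLPA's own sampling update attains the rate, and we have not tested our planner empirically. For fixed $K$, the factor $(\ln n)^{o(1)}$ in Theorem 5.4 remains open.

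## A Algorithm

**Algorithm 1 (windowed planning).** Let $C_0=2^dK\rho^{-d/2}$ and $A=4+4\sqrt{2\Lambda/d}+2\sqrt{2/(d\lambda)}\,\ln C_0$.

1. Set $y=\ln n$, $x=y-A\sqrt y$ and $N=\lceil e^{A\sqrt y/2}\rceil$. Define the codes by (2).
2. Compute every entry $\bar r(c)$ from $N$ independent simulations.
3. Run recursion (3) up to time $H$ and backtrack to obtain $\hat{\mathbf a}$.

## B More theoretical results and proofs

### B.1 Two lemmas

**Lemma B.1.** *Consider an admissible pair, a plan $\mathbf a$, and $1\le u\le t\le H$. Let $r_t$ be the true expected reward of $\mathbf a$ at time $t$. Let $\hat r$ be the expected last reward when the $u$ actions $(k_i,z_i')$, $t-u<i\le t$, are played from $s_1$ in the learned model. With $L=\max(L_R^Z,L_R^SL_T^Z/\rho)$,*
$$|r_t-\hat r|\le e_t+L_R^S\rho^{u-1}\mathbf 1(u<t)+L\sum_{j=0}^{u-1}\rho^j\|z_{t-j}-z'_{t-j}\|.$$

*Proof.* We first claim that
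$$W(T(\cdot|s,k,z),\hat T(\cdot|s',k,z'))\le\epsilon_T+\rho\,d_S(s,s')+L_T^Z\|z-z'\|.\tag{4}$$
Change first the arguments for which $T$ satisfies the Lipschitz inequality. Then pass to $\hat T$ at cost $\epsilon_T$, and change the remaining arguments. The triangle inequality gives (4). The same argument gives its analogue for rewards.

Index the learned trajectory by $i=t-u+1,\dots,t$, and let $w_i$ be the Wasserstein distance between the two state laws at time $i$. Then $w_{t-u+1}\le\mathbf 1(u<t)$. Integrating (4) over a coupling of the state laws and using Kantorovich duality gives
$$w_{i+1}\le\epsilon_T+\rho w_i+L_T^Z\|z_i-z_i'\|.$$
Therefore
$$w_t\le\rho^{u-1}\mathbf 1(u<t)+\sum_{j=1}^{u-1}\rho^{j-1}\big(\epsilon_T+L_T^Z\|z_{t-j}-z'_{t-j}\|\big).$$
Substitute this into $|r_t-\hat r|\le\epsilon_R+L_R^Sw_t+L_R^Z\|z_t-z_t'\|$. ∎

For a size parameter $x$, put
$$\varphi_t=u\delta_u\ \text{ with }u=\min(t,\ell),\qquad G(x)=\sum_{t\le H}\gamma^{t-1}\varphi_t .$$
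Since $x<d\lambda(\ell+1)^2/2$, we have $x/(d\ell)\le\lambda(\ell+3)/2$. Thus
$$\rho^{\ell+3/2}\le\delta_\ell\le\rho^\ell.\tag{5}$$

**Lemma B.2.** *Let $n\ge n_0$ and $|x-\ln n|\le A\sqrt{\ln n}$. Then $G(x)\le C\Psi$. If $H\ge2\ell$, then also $G(x)\ge c\Psi$.*

*Proof.* We have $|\sqrt x-\sqrt{\ln n}|\le A$, so replacing $\ln n$ by $x$ changes $\Psi$ by a bounded factor.

Suppose $\gamma=1$. Then $\varphi_t\le\ell\delta_\ell$, with equality for $t\ge\ell$. By (5), $\ell\delta_\ell\asymp\sqrt x\,e^{-\sqrt{2\lambda x/d}}$. Both claims follow.

Suppose $\gamma<1$, and put $\tau=\sqrt{2x/(d\Lambda)}$. For $t\le\ell$,
$$\gamma^t\varphi_t=t\exp\Big(-\frac{\Lambda t}2-\frac x{dt}\Big)=t\,e^{-\Lambda\tau}\exp\Big(-\frac{\Lambda(t-\tau)^2}{2t}\Big).$$
These terms sum to at most
$$\ell e^{-\Lambda\tau}\sum_{t\in\mathbb Z}e^{-\Lambda(t-\tau)^2/(2\ell)}\le C\ell^{3/2}e^{-\Lambda\tau}.$$
The terms with $t>\ell$ sum to at most $\gamma/(1-\gamma)$ times the term $t=\ell$.

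Since $\Lambda>\lambda$, the interval $[\tau,\tau+\sqrt\tau]$ lies in $[1,\ell]$ for large $x$. Each integer in it contributes at least $\tau e^{-\Lambda\tau-\Lambda/2}$. Finally, $\ell\asymp\tau\asymp\sqrt x$ and $\Lambda\tau=\sqrt{2\Lambda x/d}$. ∎

### B.2 Proof of Theorem 5.2

By (2), the number of codes of length $u$ is at most
$$K^u\prod_{j<u}(2\rho^j/\delta_u)^d=C_0^ue^x .$$
The number of calls is thus at most $N\ell^2C_0^\ell e^x$. Using $\ell\le\sqrt{2y/(d\lambda)}$ and the choice of $A$, this is at most $2\ell^2e^{-2\sqrt y}n\le n$ for large $n$. In particular the table has at most $n$ entries, which gives the operation count.

Put $\xi=\sqrt{\ln(2n^2)/(2N)}$. By Hoeffding's inequality and a union bound, all entries are within $\xi$ of their means with probability at least $1-1/n$. For large $n$,
$$\xi\le\sqrt{2y}\,e^{-A\sqrt y/4}\le e^{-\sqrt{2\Lambda y/d}},$$
so $H_\gamma\xi\le C\Psi$.

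On this event, fix any plan and apply Lemma B.1 to the representative of $c_t(\mathbf a)$. Each term $\rho^j\|z_{t-j}-z'_{t-j}\|$ is at most $\delta_u$. The indicator term occurs only for $t>\ell$, and is then at most $C\varphi_t$ by (5). Hence
$$|r_t-\bar r(c_t(\mathbf a))|\le e_t+C\varphi_t+\xi.$$
Summing with weights $\gamma^{t-1}$ and applying Lemma B.2 proves the uniform bound. Since $\hat{\mathbf a}$ maximizes $F$, its regret is at most twice that bound. The failure event adds at most $H_\gamma/n\le C\Psi$ to the expected regret. ∎

### B.3 Proofs of Theorem 5.3 and Lemma 5.5

**Theorem 5.3(a).** Use (2) with $x=\ln n+\sqrt{\ln n}$. The hypothesis on $H$ ensures $H\ge2\ell$. Let $S=Z^\ell$, with states $s=(s^0,\dots,s^{\ell-1})$ and initial state $0$. Define
$$|s-s'|_\rho=\sum_{j<\ell}\rho^j\|s^j-s'^j\|,\qquad d_S(s,s')=\kappa|s-s'|_\rho,\qquad\kappa=\min(1-\rho,L_T^Z).$$
The dynamics are the shift $f(s,z)=(z,s^0,\dots,s^{\ell-2})$. They satisfy
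$$|f(s,z)-f(s',z')|_\rho\le\|z-z'\|+\rho|s-s'|_\rho.\tag{6}$$

Draw $\theta_1,\dots,\theta_\ell$ independently and uniformly from $Z$, and extend them periodically. Let $w_t$ be the state after playing $\theta_1,\dots,\theta_t$. With $c_1=\min(1,L_R^Z,\kappa L_R^S)$, set
$$R(s,k,z)=c_1\max_{t\le2\ell}\Big(\frac{\varphi_t}{2e}-|f(s,z)-w_t|_\rho\Big)_+ .$$
By (6) this PAMDP is Lipschitz, and $R\le\ell\rho^\ell\le1$ for large $n$. The pair $(w_t,\varphi_t)$ has period $\ell$ for $t\ge\ell$. Playing $\theta$ therefore shows that $J^*\ge c_1G(x)/(2e)$.

Fix a state $s$ and a time $t$. Put $u=\min(t,\ell)$, $r=\varphi_t/(2e)$ and $\beta=du/r$. The first $u$ components of $w_t$ are independent and uniform. Since $\int_{\mathbb R^d}e^{-\|v\|}dv=2^dd!\le(2d)^d$, Markov's inequality gives
$$\Pr(|s-w_t|_\rho<r)\le e^{\beta r}\prod_{j<u}\Big(\frac{2d}{\beta\rho^j}\Big)^d\le\Big(\frac{2er}u\Big)^{du}\rho^{-du^2/2}=e^{-x}.$$
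So any fixed state-action pair has nonzero reward with probability at most $p=2\ell e^{-x}$. For large $n$, $np\le1/2$.

Fix the planner's random seed. On the model with zero rewards, it makes a fixed list of calls and outputs a fixed plan $\mathbf a^0$. With probability at least $1-np$, all those calls also return zero under $R$, and the output is again $\mathbf a^0$. The trajectory of $\mathbf a^0$ does not depend on $\theta$, so $\mathbb EJ(\mathbf a^0)\le pH_\gamma$. Since regret is nonnegative, Lemma B.2 gives
$$\mathbb E\,\mathrm{Reg}\ge(1-np)\frac{c_1G(x)}{2e}-pH_\gamma\ge c\Psi$$
for large $n$. Averaging over the seed shows that some $\theta$ attains this bound.

**Theorem 5.3(b).** Let $S=[-\frac12,\frac12]$ and $s_1=0$. The learned model moves $s$ to $\rho s$. Its reward is $\frac12+L_R^Ss$, clipped to $[\frac14,\frac34]$. This model is Lipschitz.

Choose $r>0$ with $2(2r)^d\le\eta$. Draw $\theta$ uniformly from $Z$, and put $h(z)=\max(-1,1-2\|z-\theta\|/r)$. The true model moves $s$ to $\rho s+\epsilon_Th(z)$ and has reward $\hat R+\epsilon_Rh(z)$. For small errors this is an admissible pair, and the clipping is inactive on reachable states. Hence
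$$J(\mathbf a)=H_\gamma/2+\sum_i\beta_ih(z_i)$$
for fixed $\beta_i\ge0$ with sum $\mathcal E$. In particular $J^*=H_\gamma/2+\mathcal E$. The planner's output is independent of $\theta$, so $\mathbb Eh(z_i)\le-1+\eta$. This proves (b).

The larger of the two lower bounds is at least their average. Together with Theorem 5.2, this gives the minimax order. ∎

**Lemma 5.5.** Take a single state and uniform $(k^*,\theta)$. Choose $0<r\le1$ with $n(2r)^d\le1/4$, and set
$$R(k,z)=\min(1,L_R^K,L_R^Z)\,\mathbf 1(k=k^*)\,(r-\|z-\theta\|)_+ .$$
The plan output on zero rewards has at least $H/2$ wrong types in expectation. The actual output differs from it with probability at most $1/4$. Thus $\mathbb E\,m\ge H/4$. ∎

### B.4 Proof of Theorem 5.4(a)

Let $U_0=0$, $Q_j=\hat R+\hat TU_{j-1}$ and $U_j=\max_aQ_j$. By induction, $U_j$ is Lipschitz with constant $L_V=L_R^S/(1-\rho)$. Also, $Q_j$ is Lipschitz in $z$ with constant $L_Q=L_R^Z+L_VL_T^Z$.

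Let $B=\lfloor c\ln n/(\ln K+\ln\ln n)\rfloor$ for a small $c$. If $B=0$, the claim is trivial because regret is at most $H$. Otherwise, let $\mathcal A$ consist of all types paired with the centers of a grid of side $B^{-2}$, so that $|\mathcal A|=KB^{2d}$. Put $N'=\lceil B^6\ln(2|\mathcal A|)\rceil$.

Define estimates recursively by $\tilde U_0=0$ and
$$\tilde Q_j(s,a)=\hat R(s,a)+\frac1{N'}\sum_{i=1}^{N'}\tilde U_{j-1}(s^{(i)}),\qquad\tilde U_j(s)=\max_{a\in\mathcal A}\tilde Q_j(s,a).$$
Here $s^{(i)}\sim\hat T(\cdot|s,a)$, and all recursive evaluations use fresh samples. Depth $j\le B$ costs at most $(2|\mathcal A|N')^B\le n$ calls when $c$ is small enough.

Let $\beta_j=\sup_s\mathbb E\max_{a\in\mathcal A}|\tilde Q_j-Q_j|$, so that $\beta_1=0$. The bias of $\tilde Q_{j+1}$ is at most $\beta_j+L_QB^{-2}$. Its summands are independent and lie in $[0,B]$. By the sub-Gaussian maximal inequality, its expected largest deviation from its mean is at most $B\sqrt{\ln(2|\mathcal A|)/(2N')}\le B^{-2}$. Hence $\beta_j\le(j-1)(1+L_Q)B^{-2}$. An action $\tilde a$ maximizing $\tilde Q_j(s,\cdot)$ therefore satisfies
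$$\mathbb E[U_j(s)-Q_j(s,\tilde a)]\le2\beta_j+L_QB^{-2}\le2(1+L_Q)/B.\tag{7}$$

Divide time into segments of length $B$, the last possibly shorter. When $j$ steps remain in a segment, the controller plays $\tilde a$.

Put $\bar e=\epsilon_R+L_V\epsilon_T$. By duality, $|R+TU_{j-1}-Q_j|\le\bar e$. Telescoping shows that any policy's true expected reward in a segment of length $j_0$ is within $j_0\bar e$ of
$$\mathbb E\,U_{j_0}(s_{[j_0]})-\sum_{j=1}^{j_0}\mathbb E\big[U_j(s_{[j]})-Q_j(s_{[j]},a_{[j]})\big],$$
where $[j]$ is the time at which $j$ steps remain.

The gaps in this sum are nonnegative for the optimal policy and obey (7) for our controller. The first terms for the two policies differ by at most $L_V$, and they agree in the first segment. The regret is thus at most $2H\bar e+(2+2L_Q+L_V)H/B$. ∎

### B.5 Proof of Theorem 5.4(b)

The state will remember only a few recent steps. To keep its position in a long combination lock, the agent must repeatedly spell the next position in a fresh random code. A wrong spelling loses reward, but a simulation may use one to jump to another position. We first show that such jumps do not help. Notation introduced here is local to this subsection.

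**The lock.** Fix $b\ge16$ and an even $B\ge4$. Let $X=\mathbb Z_B\times[2b]$, and call the first coordinate the *level*. The vertex $g_i=(i,1)$ is *good*, and all other vertices are *bad*. The successors of $g_i$ are the vertices $(i+1,j)$ with $j\le b$. The successors of a bad vertex at level $i$ are those with $j>b$. Thus only good vertices lead to good vertices. Put
$$h(x,x')=\mathbf 1(x'\text{ is a successor of }x)\,\big(1+\mathbf 1(x'=g_0)\big).$$

Let $\mathcal U$ be a set of $|X|$ *words*. Define a random oracle $O(x)$ recursively. It has top nodes $v=1,2,\dots$, each with an independent uniform bijection $\pi_v:\mathcal U\to X$. The pair $(v,u)$ holds the answer $h(x,\pi_v(u))$. Below that pair is a fresh copy of $O(\pi_v(u))$.

A *probe* reads the answer at one address $(v_1,u_1,\dots,v_r,u_r)$. A *strategy* makes a bounded number of adaptive probes, and its *cost* is the number it makes. The law of $O(x)$ is the same for all bad $x$ at level $i$. Call it $O_i^-$, and write $O_i^+=O(g_i)$.

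**Lemma B.3.** *Let $1\le i\le B-1$ and $\alpha_i=(4/b)^{B-1-i}$. The transcript laws $P^\pm$ of any strategy under $O_i^\pm$ satisfy*
$$\mathrm{TV}(P^+,P^-)\le\alpha_i\,\mathbb E^-[\mathrm{cost}].$$

*Proof.* Conditioning on the seed, which we include in the transcript, reduces the claim to deterministic strategies. We use downward induction. For $i=B-1$, a deterministic strategy either makes no probe or always has cost at least $1$, so the claim holds.

Let $i\le B-2$. At a top node $v$, the words mapped to level $i+1$ split into a set $A_v$ of $b$ words with answer $1$ and a set $A'_v$ of $b$ words with answer $0$. All other words have answer $0$. The joint law of $A_v$, $A'_v$ and the values of the other words is the same under both oracles. Given these data, the word mapped to $g_{i+1}$ is uniform in $A_v$ under $O_i^+$, and uniform in $A_v'$ under $O_i^-$.

Define a hybrid oracle by putting a copy of $O_{i+1}^-$ below every word of $A_v\cup A_v'$, for every $v$. Let $P^0$ be its transcript law.

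Given an external oracle $O_{i+1}^\pm$, simulate the strategy as follows. Sample the common data, and choose independent uniform words $u_v\in A_v$. Answer probes strictly below the pairs $(v,u_v)$ from the external oracle, using disjoint infinite sets of its top nodes. Simulate everything else as in the hybrid.

An external $O_{i+1}^+$ produces $P^+$. An external $O_{i+1}^-$ produces $P^0$, and then the $u_v$ are independent of the simulated transcript given the common data. The induction hypothesis gives
$$\mathrm{TV}(P^+,P^0)\le\frac{\alpha_{i+1}}b\,\mathbb E^0[\text{number of probes strictly below the sets }A_v].$$
The same argument with $A_v'$ bounds $\mathrm{TV}(P^-,P^0)$. Adding the two bounds, every strategy satisfies
$$\mathrm{TV}(P^+,P^0)+\mathrm{TV}(P^-,P^0)\le\frac{\alpha_{i+1}}b\,\mathbb E^0[\mathrm{cost}].\tag{8}$$

It remains to replace $\mathbb E^0$ by $\mathbb E^-$. Stop the strategy at the first transcript prefix $\tau$ with $P^0(\tau)>2P^-(\tau)$, and call this event $E$. Expected cost is the sum of the probabilities of the prefixes after which a probe is made. So the stopped strategy has expected cost at most $2\mathbb E^-[\mathrm{cost}]$ under the hybrid, where cost refers to the original strategy.

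Let $\zeta$ be the left side of (8) for the stopped strategy. Then $\zeta\le2\alpha_{i+1}\mathbb E^-[\mathrm{cost}]/b$, and $P^-(E)\le P^0(E)-P^-(E)\le\zeta$. Outside $E$ the two strategies agree. For any event $E'$ about the original transcript,
$$P^-(E')-P^+(E')\le P^-(E)+P^-(E'\setminus E)-P^+(E'\setminus E)\le2\zeta.$$
Since $\alpha_i=4\alpha_{i+1}/b$, this completes the induction. ∎

**Lemma B.4.** *Let $1\le i\le B-1$. If a strategy makes at most $n'$ probes to $O(g_{i-1})$ and outputs a word $u$, then $\Pr(\pi_1(u)=g_i)\le1/b+\alpha_in'$.*

*Proof.* The correct word is uniform among the $b$ words with answer $1$ at node $1$. Replace the copy of $O_i^+$ below it by $O_i^-$. By Lemma B.3, this changes the success probability by at most $\alpha_in'$. After the replacement, the correct word is independent of the transcript given those $b$ words. ∎

**The PAMDP.** Take integers $D,q\ge1$ such that
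$$B=2+2\Big\lceil\frac{2\ln(16(n+1)D)}{\ln b}\Big\rceil,\qquad(Kq)^D\ge2bB.\tag{9}$$
We choose $b,D,q$ at the end. Since $4/b\le b^{-1/2}$, the bound of Lemma B.4 is at most $1/8$ when $i\le B/2$ and $n'=(n+1)D$.

An action $(k,z)$ produces the *letter* $(k,\lfloor qz^{(1)}+\upsilon\rfloor)$, where $z^{(1)}$ is the first coordinate of $z$ and $\upsilon$ is uniform on $[0,1)$. Each of the $K(q+1)$ letters is produced with certainty by some action. Call one letter $\#$. By (9), we can take $\mathcal U$ to be a set of $2bB$ strings of $D$ letters other than $\#$.

Each transition also draws a uniform *symbol* from $[Y]$, where $Y$ is large. A *pair* is a letter together with a symbol. The instance is specified by the following independent uniform choices:

- a bijection $\pi_w:\mathcal U\to X$ for every symbol $w$;
- a tag $\mathrm{tag}(\mathbf p)\in[Y]$ for every string $\mathbf p$ of at most $\ell_0=2D+2$ pairs.

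A state is any list $((p_1,\sigma_1),\dots,(p_{\ell_0},\sigma_{\ell_0}))$ of pairs $p_j$, newest first, and values $\sigma_j\in[Y]\cup\{\bot\}$. Position $j$ is *valid* if $\sigma_j=\mathrm{tag}(p_1,\dots,p_j)$. The initial state is fixed and has all $\sigma_j=\bot$.

A transition with new pair $p$ puts $(p,\mathrm{tag}(p))$ in position $1$. For $j<\ell_0$, position $j+1$ receives the pair $p_j$. It receives the value $\mathrm{tag}(p,p_1,\dots,p_j)$ if position $j$ was valid, and $\bot$ otherwise.

A *block* consists of $D+1$ consecutive pairs whose letters, oldest first, are $\#$ followed by a word $u\in\mathcal U$. Its *key* is the symbol $w$ attached to $\#$, and its *value* is $\pi_w(u)$. The reward is $\mu h(x,x')$ if position $\ell_0$ is valid and the state consists of an older block of value $x$ and a newer block of value $x'$. Otherwise the reward is zero.

For distinct states that first differ at position $j$, set $d_S=\kappa\rho^{j-1}$. Take
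$$\kappa=\min(1,L_T^K,L_T^Z/q),\qquad\mu=\tfrac12\min(1,L_R^S)\,\kappa\rho^{\ell_0-1}.$$
This PAMDP is Lipschitz:

- With the same new pair, the first difference between two states moves back by at least one position or disappears. This gives contraction by $\rho$.
- With the same $\upsilon$, two actions produce different letters with probability at most $\mathbf 1(k\ne k')+q\|z-z'\|$, and the diameter is $\kappa$.
- Rewards do not depend on the action and lie in $[0,2\mu]$. Distinct states are at distance at least $\kappa\rho^{\ell_0-1}$.

**The optimal return.** Only the first $H-1$ actions affect the return. Blocks cannot overlap, so these actions contain at most $I=\lfloor(H-1)/(D+1)\rfloor$ blocks. A policy that knows the instance can play $\#$, read the key, and spell any value. By spelling $g_{-1},g_0,g_1,\dots$, it earns at least
$$\mu\big(I-1+(I-1)/B\big).\tag{10}$$

**An ideal process.** Count real transitions as calls too, so that there are at most $n_1=(n+1)H$ calls. Make two changes to the interaction: symbols are drawn without replacement, and a position is valid only if the tag of its string was also issued by an earlier call.

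In this process, an unissued tag is independent of the history. We can therefore couple it to the true process so that they differ with probability at most $(n_1^2+\ell_0n_1)/Y$. Choose $Y$ to make this at most $1/(16B)$. Returns lie in $[0,2\mu I]$, so the two expected returns differ by at most $\mu I/(8B)$.

In the ideal process, the tag of $(p_1,\dots,p_j)$ can be issued only by the call that draws the symbol of $p_1$. For $j\ge2$, that call is made at a state beginning with $p_2,\dots,p_j$, whose tag was issued earlier. Iterating gives the following property.

> $(*)$ Suppose a state consists of two blocks and its last position is valid. Then the newer key was drawn by a call at a state beginning with the older block, and the older key had been drawn before that call.

**Attempts rarely succeed.** Work in the ideal process. An *attempt* occurs when the real trajectory produces $\#$ directly after a block of value $g_{i-1}$, with $1\le i\le B/2$. It *succeeds* if this $\#$ begins a block of value $g_i$. We count only attempts and successes within the first $H-1$ actions, so there are at most $I$ attempts.

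Fix an attempt with key $w^*$. Condition on the history through the drawing of $w^*$, and on the bijections of all earlier symbols. By $(*)$, no reward so far has depended on any other bijection. The bijections of $w^*$ and of later symbols are thus still independent and uniform.

We can simulate the next $D$ real steps using $O(g_{i-1})$. Assign $w^*$ to top node $1$. Suppose a call draws a symbol $w$ at a state that begins with a block having an assigned key $w'$ and word $u$. Then assign $w$ to an unused top node of the oracle below $(\text{node of }w',u)$. The simulator samples the bijections of all other new symbols itself, as well as all symbols, tags and letters.

Consider a call at a state with two blocks and a valid last position. If the newer key is assigned, then by $(*)$ the reward is $\mu$ times the answer to one probe. If it is unassigned, then by $(*)$ so is the older key, and the simulator knows both values. All other calls have reward zero. The simulation is therefore exact, and it uses at most $(n+1)D$ probes.

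By Lemma B.4, the attempt succeeds with conditional probability at most $1/8$. The expected number of successes is at most $I/8$.

**The controller's return.** Partition the real blocks into maximal chains of adjacent blocks in which each value is a successor of the previous one. A chain with $r$ blocks and $\nu$ links entering $g_0$ earns $\mu(r-1+\nu)$.

Between two consecutive such links, the chain passes through $g_1,\dots,g_{B-1}$, which yields $B/2$ successes. Hence $\nu-1$ is at most $2/B$ times the number of successes in the chain. Summing over chains, the ideal expected return is at most $\mu(I+I/(4B))$.

Combine this with (10) and the coupling error. If $I\ge4B$, the feedback regret averaged over instances is at least
$$\mu\Big(\frac{5I}{8B}-2\Big)\ge\frac{\mu I}{8B}\ge c\,\frac{H\rho^{2D}}{qDB}.\tag{11}$$
Some instance attains this average.

**Choice of parameters.** For arbitrary $K$, take $b=16$ and $D=\lceil\sqrt{\ln\ln n}\rceil$. Define $B$ by (9), and take $q=\lceil(32B)^{1/D}\rceil$. Then (9) holds, $B\le C\ln n$, and $q\le e^{C\sqrt{\ln\ln n}}$. So (11) gives the first bound.

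For $(\ln n)^3\le K\le n$, take $D=q=1$ and $b=\lfloor\sqrt K\rfloor$. Then $B\le C\ln n/\ln K$. For large $n$ we have $b\ge16$ and $2bB\le K$, so (11) gives the second bound.

In both cases $H\ge(\ln n)^2$ ensures $I\ge4B$ for large $n$. ∎
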